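# Bisimulation Is an Optimal Reduction for GELU and Erf Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that bisimulation minimization cannot be improved at high precision on networks with the GELU or the Erf activation function. Add to it sign changes and the removal of constant and unused nodes. Then, for every given network, no network smaller than the result comes within a certain positive deviation, whatever its depth and however large its weights. Every network of the optimal size with a small deviation $\epsilon$ is, up to sign changes, $O(\epsilon)$-bisimilar to the result. For ReLU, Leaky ReLU, SoftPlus, Softsign and ArcTan, we give examples where bisimulation is exponentially far from optimal.

## 1 Introduction

Verifying a neural network becomes easier when the network can be replaced by a smaller one with a known deviation. Prabhakar [1] proposed to find such a replacement by bisimulation. Nodes are merged when they agree on their activation function, their bias and their *pre-sums*, the total weights they receive from each class of the previous layer. The quotient computes the same function. Allowing differences of at most $\delta$ gives a $\delta$-bisimulation, whose quotients deviate by $O(\delta)$.

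The algorithm of [1] returns the smallest bisimilar network, and semantic notions of reduction are left there for future work. This raises the question of how much any other method could gain. A competing network may have a different depth and unrelated weights. Its weights may also diverge as the deviation tends to zero. In that limit a few nodes can compute products and exponentials, so a lower bound for exact equivalence does not answer the question.

Our first result is that nothing can be gained at high precision when the activation function is GELU or Erf. We extend the quotient by sign changes and by the removal of constant and unused nodes. For every network, the result has the least size among all networks within a sufficiently small deviation (Theorem 1). No genericity assumption is needed. It follows that approximate bisimulation is complete in the following sense: the size reached by any sufficiently accurate reduction is also reached by slightly perturbing the given weights and minimizing (Theorem 2).

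Our second result is a converse to the deviation bound of [1]. A network of the optimal size and small deviation $\epsilon$ has the weights of the reduced network, up to sign changes, renumbering and an error $O(\epsilon)$ (Theorem 3). Finally, the lower bound fails exponentially for five of the activation functions named in [1] (Theorem 4).

The proof of the lower bound has two parts. A limit of networks with $m$ nodes can be written locally with arithmetic, exponentials and at most $m$ evaluations of the Gaussian integral. On the other hand, any such expression for a reduced network must evaluate that integral once for each node. The argument gives no numerical value for the threshold deviation, which can be doubly exponentially small (Remark 1).

*Related work.* For exact equivalence, uniqueness of reduced Tanh networks was proved by Sussmann [2] for one hidden layer, by Fefferman [3] for generic deep networks, and by Vlačić and Bölcskei [4] in general. Grohs and Trödler [5] prove full rank and stable sampling results for Tanh networks. Bioli et al. [6] analyze diverging parameters to show that irreducible shallow Tanh networks form a manifold. Our results allow arbitrary depth and unbounded weights together, and concern different activation functions.

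Petersen, Raslan and Voigtlaender [7] showed that networks of a fixed size usually do not form a closed set, and that close functions need not have close weights. Upper bounds on the width needed for a given deviation appear in [8]. The view of approximate bisimulation as exact minimization after a perturbation is taken from Kiefer and Tang [9]. Our independence lemma uses the differential forms of Ax [10] and Rosenlicht [11], in the spirit of [12]. Related structure theory for the error function is due to Cherry [13].

## 2 Preliminaries

Let $\varphi(u)=e^{-u^2/2}/\sqrt{2\pi}$ and $\Phi(u)=\int_{-\infty}^u\varphi$. By Liouville's theorem, $\Phi$ is not elementary, so it is not algebraic over $\mathbb C(u,e^{-u^2/2})$. We also use that the zero set of a nonzero real analytic function on a ball is Lebesgue null.

*Differentials.* Let $E$ be a finitely generated field extension of $\mathbb C$. Its Kähler differentials form an $E$-vector space $\Omega$ whose dimension is the transcendence degree of $E$. We use the following facts [11].

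- **(D1)** If $\mathrm da\in E\,\mathrm db_1+E\,\mathrm db_2$, then $a$ is algebraic over $\mathbb C(b_1,b_2)$.
- **(D2)** If $\gamma_1,\dots,\gamma_l\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_k\gamma_k\,\mathrm dy_k/y_k=\mathrm da$, with $y_k\in E^\times$ and $a\in E$, then all $y_k$ are constants.

*Transseries.* The ordered field $\mathbb T$ of logarithmic-exponential series [14] consists of formal sums of monomials with real coefficients. It has an exponential function, and a derivation whose constants are $\mathbb R$. The coefficient of the monomial $1$ is the *constant term*. For a subfield $A\subseteq\mathbb R$, let $\mathbb T_A$ be the subfield of series with all coefficients in $A$. We use the following known facts.

- **(T1)** Every element of $\mathbb T$ has countably many nonzero coefficients, because every well-ordered or reverse well-ordered subset of $\mathbb T$ is countable (see [15]).
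- **(T2)** If $\eta\in\mathbb T_A$ is infinitesimal and $P$ is a formal power series over $A$, then $P(\eta)\in\mathbb T_A$ and $P(\eta)'=P'(\eta)\eta'$ [14].
- **(T3)** If $a\in\mathbb T_A$ has constant term $q$ and infinitesimal part $\eta$, then $\exp(a)$ is a monomial times $e^q\sum_j\eta^j/j!$. In particular, $\exp(a)\in\mathbb T_{A(e^q)}$ [14].
- **(T4)** The real field with multisummable series and $\exp$ is o-minimal, and $\Phi$ is definable in it [16]. The germs at $+\infty$ of its definable functions form an ordered differential field $\mathcal H$. There is a field embedding $\mathcal H\to\mathbb T$ that fixes $\mathbb R$ and preserves the order, the derivation and $\exp$ [16, 17].

"Definable" refers to this structure, with real parameters. By o-minimality, one can definably choose an element from each set of a definable family of nonempty sets. We identify $\mathcal H$ with its image in $\mathbb T$. The limit of a bounded germ is then its constant term.

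## 3 Neural Networks

In this section we define networks and their reduction. Until Section 7, the activation function $\sigma$ is one of
$$\mathrm{GELU}(u)=u\,\Phi(u),\qquad \mathrm{Erf}(u)=2\Phi(u)-1 .$$
We allow edges that skip layers.

**Definition 1.** A *network* $\mathcal N$ has inputs $x=(x_1,\dots,x_p)$, hidden nodes numbered $1,\dots,n$, and output nodes. Each hidden or output node $t$ has a bias $b(t)$, and a weight $W(s,t)$ for each input or earlier hidden node $s$. Its *pre-activation* is
$$u_t=b(t)+\sum_s W(s,t)\,v_s ,$$
where $v_s$ is the input value if $s$ is an input and $v_s=\sigma(u_s)$ if $s$ is hidden. The *outputs* of $\mathcal N$ are the pre-activations of its output nodes. Its *size* is $|\mathcal N|=n$. The *signature* of $t$ is the vector of its bias and incoming weights, with missing weights taken as $0$.

Layered networks, as in [1] with linear outputs, are those whose nonzero weights join adjacent layers. We fix a compact box $X\subset\mathbb R^p$ with nonempty interior. The *deviation* $\mathrm{dev}(\mathcal N,\mathcal N')$ is the largest difference between corresponding outputs on $X$.

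To *flip* a hidden node $s$ is to replace $u_s$ by $-u_s$ while keeping all other pre-activations. For Erf, we negate the signature and the outgoing weights of $s$. For GELU we use $\sigma(u)=\sigma(-u)+u$: we add $W(s,t)$ times the signature of $s$ to that of each later node $t$, and then negate the signature of $s$.

**Definition 2.** A *reduction step* is one of the following.

1. If two hidden nodes have equal signatures, delete the later one and add its outgoing weights to those of the earlier one.
2. If two hidden nodes have opposite signatures, flip the later one and apply step 1.
3. Delete a hidden node whose outgoing weights are all zero, or whose incoming weights are all zero. In the second case, add its constant contribution to the later biases.

A network is *irreducible* if no step applies. We write $\mathrm{Red}(\mathcal N)$ for any irreducible network obtained from $\mathcal N$ by these steps.

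Each step preserves the outputs and removes one node. On a layered network, repeating step 1 produces the quotient by the coarsest bisimulation of [1] that keeps inputs and outputs unmerged. Only step 2 for GELU can create an edge that skips a layer.

*Example 1.* The GELU network $\sigma(x+1)+2\sigma(x+1)+\sigma(-x-1)+\sigma(2x)$ has four hidden nodes. It reduces to $4\sigma(x+1)+\sigma(2x)-(x+1)$, which has two.

## 4 Circuits and Algebraic Independence

In this section we prove an exact lower bound for a model that is stronger than networks. Let $U\subseteq\mathbb R^p$ be an open ball. All fields below lie in the fraction field of the complex-valued real analytic functions on $U$.

**Definition 3.** A *circuit* on $U$ is a finite list of functions, called *gates*. Each gate is $e^q$ or $\Phi(c)$. Its *argument*, $q$ or $c$, is analytic on $U$ and lies in the field generated over $\mathbb R$ by $x$ and the earlier gates. Each gate $\Phi(c)$ is preceded by the gate $e^{-c^2/2}$. The *field* of the circuit is generated over $\mathbb C$ by $x$ and all gates.

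A network gives the circuit $e^{-u_1^2/2},\Phi(u_1),\dots,e^{-u_n^2/2},\Phi(u_n)$. The concatenation of two circuits is a circuit. Our first lemma says that the $\Phi$-gates satisfy only the obvious relations.

**Lemma 1.** *In a circuit, let $w_1,\dots,w_r$ be arguments of exponential gates that are $\mathbb Q$-linearly independent modulo constants. Let $c_1,\dots,c_m$ be arguments of $\Phi$-gates that are nonconstant and distinct up to sign. Then $x_1,\dots,x_p$, the $e^{w_i}$ and the $\Phi(c_j)$ are algebraically independent over $\mathbb C$. In particular, the $\Phi(c_j)$ are algebraically independent over the field generated by $x$ and all exponential gates.*

*Proof.* We may take both families maximal. The field $E$ of the circuit is then algebraic over the field generated by the $p+r+m$ listed functions. It suffices to show that $\dim\Omega\ge p+r+m$.

By induction over the gates, $E$ is closed under the partial derivatives $\partial_i$. Let $\iota_i$ denote contraction of forms with $\partial_i$, and put
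$$V=\{\alpha\in\Omega:\iota_i\alpha=0\text{ for all }i\},\qquad H=\{\alpha\in V:\iota_i\,\mathrm d\alpha=0\text{ for all }i\}.$$
The space $V$ has codimension $p$.

Elements of $H$ that are independent over $\mathbb C$ are independent over $E$. Indeed, take a shortest relation $\sum a_k\alpha_k=0$ over $E$, with $a_1=1$. Applying $\iota_i\mathrm d$ gives the shorter relation $\sum(\partial_ia_k)\alpha_k=0$, so all $a_k$ are constants. It therefore suffices to find $r+m$ elements of $H$ that are independent over $\mathbb C$.

For $w,e^w\in E$, the closed form $\omega(w)=\mathrm de^w/e^w-\mathrm dw$ lies in $H$. It is additive in $w$ and vanishes for constant $w$. Suppose $\sum a_i\omega(w_i)=0$ with $a_i\in\mathbb C$. Write $a_i=\sum_kn_{ik}\gamma_k$ with integers $n_{ik}$ and $\mathbb Q$-independent $\gamma_k$. By (D2), each $\exp(\sum_in_{ik}w_i)$ is constant, so all $n_{ik}$ vanish. Thus the $\omega(w_i)$ are independent. The same argument shows that $\omega(w)\ne0$ for nonconstant $w$. Let $H_0$ be the $\mathbb C$-span of the $\omega(w_i)$.

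Next, put $\omega_j=\omega(-c_j^2/2)$, which lies in $H_0$ by maximality, and
$$\xi_j=\mathrm d\Phi(c_j)-\varphi(c_j)\,\mathrm dc_j-\Phi(c_j)\,\omega_j\in V .$$
From $\mathrm d\varphi(c_j)=\varphi(c_j)(\omega_j-c_j\,\mathrm dc_j)$ we get $\mathrm d\xi_j=\omega_j\wedge\xi_j$. Hence $\xi_j\in H$. It remains to show that the $\xi_j$ are independent modulo $H_0$.

Suppose not, and take a shortest relation
$$\sum_{j\in J}\beta_j\xi_j=\omega_0\in H_0,\qquad\beta_j\in\mathbb C^\times ,\tag{1}$$
numbered so that $1\in J$. Applying $\mathrm d$, and subtracting the wedge product of $\omega_1$ with (1), gives
$$\omega_1\wedge\omega_0+\sum_{j\in J\setminus\{1\}}\beta_j(\omega_j-\omega_1)\wedge\xi_j=0 .$$
By minimality, a basis of $H_0$ and the $\xi_j$ with $j\in J\setminus\{1\}$ are together independent over $\mathbb C$, hence over $E$. Therefore $\omega_j=\omega_1$ for all $j\in J$, and $\omega_0\in\mathbb C\,\omega_1$.

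It follows that $c_j^2=a+k_j$, where $a=c_1^2$ and the $k_j$ are real constants with $k_1=0$. These constants are distinct, because the $c_j$ are distinct up to sign. Let $Z=\sum_{j\in J}\beta_j(\Phi(c_j)-\tfrac12)$. Equation (1) now puts $\mathrm dZ$ in $E\,\mathrm da+E\,\mathrm de^{-a/2}$. By (D1), $Z$ is algebraic over $\mathbb C(a,e^{-a/2})$.

Write $\Phi(u)-\frac12=uG(u^2)$ with $G$ entire. On a small ball where no $c_j$ vanishes,
$$Z=\sum_{j\in J}\pm\beta_j\sqrt{a+k_j}\;G(a+k_j).$$
The values of $a$ on this ball fill an interval, so we may regard $a$ as a variable. Continue $Z$ analytically along a loop that winds once around $0$ and around no other $-k_j$. This changes the sign of the term $j=1$ only. It preserves the algebraic equation for $Z$, whose coefficients are entire. Subtracting the two branches shows that $\sqrt a\,G(a)$ is algebraic over $\mathbb C(a,e^{-a/2})$. This contradicts Liouville's theorem. ∎

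We apply this to an irreducible network. Put $z_j=\Phi(u_j)$, so that $v_j$ is $u_jz_j$ or $2z_j-1$.

**Lemma 2.** *In an irreducible network, the hidden pre-activations $u_1,\dots,u_n$ are nonconstant and distinct up to sign. The functions $x_1,\dots,x_p,z_1,\dots,z_n$ are algebraically independent, and $1,x_1,\dots,x_p,v_1,\dots,v_n$ are linearly independent.*

*Proof.* Assume the claims for the first $j-1$ hidden nodes. By linear independence, each of $u_1,\dots,u_j$ determines its signature. Irreducibility then shows that they are nonconstant and distinct up to sign. By Lemma 1, $x,z_1,\dots,z_j$ are algebraically independent. As a polynomial in these variables, $v_j$ has degree exactly one in $z_j$, and no earlier value involves $z_j$. This extends the linear independence. ∎

Now we show that every circuit for the outputs contains all the nodes.

**Lemma 3.** *Suppose that the field $E$ of a circuit contains the outputs of an irreducible network $\mathcal N$. Then each hidden pre-activation of $\mathcal N$ is, up to sign, the argument of a $\Phi$-gate. In particular, there are at least $|\mathcal N|$ such gates.*

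*Proof.* Call a hidden node *absent* if the conclusion fails for it. Every other hidden node $i$ has $u_i,z_i,v_i\in E$. Append the circuit of $\mathcal N$ to the given one. By Lemmas 1 and 2, the $z_i$ of the absent nodes are algebraically independent over $E$.

Suppose there is an absent node, and let $j$ be the last one. Let $R$ be the ring generated over $E$ by the $z_i$ of the earlier absent nodes. Then $v_i\in R$ for all $i\ne j$, while $v_j$ has degree exactly one in $z_j$ over $R$.

Choose $t$ with $W(j,t)\ne0$. Then $u_t$ also has degree one in $z_j$, so $u_t\notin E$. But $t$ is an output or a hidden node that is not absent, a contradiction. The count follows because the $u_j$ are distinct up to sign. ∎

## 5 Limits of Networks and the Lower Bound

Networks of a fixed size can converge to functions of a new kind. For instance,
$$\sqrt{2\pi}\,h\,e^{h^2/2}\,\Phi(x/h-h)\to e^x\qquad(h\to\infty),$$
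so a single saturated Erf node yields an exponential. We show that, locally, circuits suffice to describe the limits we need. We begin with one node at one input.

**Lemma 4.** *Let $A\subseteq\mathbb R$ be a field containing $\sqrt{2\pi}$, let $u\in\mathcal H\cap\mathbb T_A$, and let $q\in A$ be the constant term of $-u^2/2$.*

1. *If $u$ has a finite limit $c$, then $c\in A$, $q=-c^2/2$, and $\Phi(u)\in\mathbb T_{A(e^q,\Phi(c))}$.*
2. *Otherwise, $\Phi(u)\in\mathbb T_{A(e^q)}$.*

*Proof.* An element of $\mathbb T$ is determined by its derivative and its constant term. The germ $\Phi(u)$ has derivative $\varphi(u)u'$.

In the first case, $u-c$ is infinitesimal, which gives the claims on $c$ and $q$. By (T2) and (T3), the series $\sum_j\Phi^{(j)}(c)(u-c)^j/j!$ has derivative $\varphi(u)u'$ and constant term $\Phi(c)$. So it equals $\Phi(u)$. The claim follows because $\Phi^{(j)}(c)\in A(e^q)$ for $j\ge1$.

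In the second case, $u$ tends to $\pm\infty$ and $1/u$ is infinitesimal. With $(-1)!!=1$, the series
$$S=\sum_{j\ge0}(-1)^j(2j-1)!!\;u^{-2j-1}\in\mathbb T_A$$
satisfies $S'=(uS-1)u'$. Hence $-\varphi(u)S$ is infinitesimal and has derivative $\varphi(u)u'$. So $\Phi(u)$ equals $-\varphi(u)S$ or $1-\varphi(u)S$, and (T3) gives the claim. ∎

The expansions in Lemma 4 depend on the input. A countability argument gives one description that is valid for many inputs.

**Lemma 5.** *Let $\mathcal N_h$, $h>0$, be a definable family of networks of size $m$ with $\mathrm{dev}(\mathcal N,\mathcal N_h)\to0$ as $h\to\infty$. There are a ball $U\subseteq X$, a non-null set $Y\subseteq U$ and a circuit on $U$ such that:*

1. *the field of the circuit contains the outputs of $\mathcal N$;*
2. *the $\Phi$-gates correspond to distinct hidden nodes of $\mathcal N_h$, and for each $x\in Y$ the pre-activation of the node corresponding to $\Phi(c)$ converges to $c(x)$.*

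*Proof.* The weights and biases of $\mathcal N_h$ are elements of $\mathcal H$. Let $F$ be the field generated by $\sqrt{2\pi}$ and all their coefficients. It is countable by (T1).

Fix a real point $x$ in the interior of $X$. Every pre-activation of $\mathcal N_h$ at $x$ is a germ in $\mathcal H$. We construct fields $F(x)=A_0\subseteq\dots\subseteq A_m$ such that the values of the first $j$ hidden nodes lie in $\mathbb T_{A_j}$. Given $A_{j-1}$, the pre-activation of node $j$ lies in $\mathbb T_{A_{j-1}}$. By Lemma 4 we can take
$$A_j=A_{j-1}\big(e^{-c^2/2},\Phi(c)\big)\quad\text{or}\quad A_j=A_{j-1}(e^q),$$
with $c$ or $q$ in $A_{j-1}$. The first case occurs when the pre-activation has the finite limit $c$. Each output of $\mathcal N$ at $x$ is the constant term of the corresponding output of $\mathcal N_h$, so it lies in $A_m$.

Write each of these numbers $c$ and $q$, and each output, as a quotient of polynomials over $F$ in $x$ and the generators adjoined before it. Choose the denominators to be nonzero at this point. The resulting finite list of formulas defines a circuit, and analytic expressions for the outputs, on some ball $U\subseteq X$ with rational center and radius that contains $x$.

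There are only countably many pairs of such a list and such a ball. One pair is therefore obtained for all $x$ in a non-null set $Y$. Its output expressions agree with the outputs of $\mathcal N$ on $Y$, and by analyticity on all of $U$. The second claim holds by construction. ∎

The lower bound follows by combining Lemmas 3 and 5.

**Theorem 1.** *For every GELU or Erf network $\mathcal N$ there is $\epsilon_0>0$ such that every network $\mathcal N'$ with the same activation function and $\mathrm{dev}(\mathcal N,\mathcal N')\le\epsilon_0$ satisfies*
$$|\mathcal N'|\ge|\mathrm{Red}(\mathcal N)| .$$

*Proof.* Let $n=|\mathrm{Red}(\mathcal N)|$ and suppose the claim fails. After padding with unused nodes, there is for each $h>0$ a network of size $n-1$ with deviation at most $1/h$. This condition on the parameters is definable, so we can choose a definable family $\mathcal N_h$. Lemma 5 gives a circuit with at most $n-1$ $\Phi$-gates whose field contains the outputs of $\mathrm{Red}(\mathcal N)$. This contradicts Lemma 3. ∎

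Since Theorem 1 has no exceptional networks, compactness gives a uniform version.

**Theorem 2.** *Fix $X$, the number of outputs, $n$, $B$ and $\delta>0$. There is $\epsilon>0$ with the following property. Let $\mathcal N$ have size $n$ and parameters in $[-B,B]$, and let $\mathcal N'$ be any network with $\mathrm{dev}(\mathcal N,\mathcal N')\le\epsilon$. Then some network $\widetilde{\mathcal N}$, which differs from $\mathcal N$ by at most $\delta$ in each parameter, satisfies $|\mathrm{Red}(\widetilde{\mathcal N})|\le|\mathcal N'|$.*

*Proof.* Otherwise there are counterexamples $(\mathcal N_i,\mathcal N_i')$ with deviations tending to $0$. Each has $|\mathcal N'_i|<n$, since otherwise $\widetilde{\mathcal N}=\mathcal N_i$ would do. Passing to a subsequence, we may assume that $|\mathcal N_i'|=m$ is constant and that the parameters of $\mathcal N_i$ converge to those of a network $\widetilde{\mathcal N}$.

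Then $\mathrm{dev}(\widetilde{\mathcal N},\mathcal N_i')\to0$, so $|\mathrm{Red}(\widetilde{\mathcal N})|\le m$ by Theorem 1. For large $i$, the network $\widetilde{\mathcal N}$ is within $\delta$ of $\mathcal N_i$, a contradiction. ∎

*Remark 1.* The threshold $\epsilon_0$ can be very small. For GELU, the function $g(u)=\sigma(2u)-2\sigma(u)=2u(\Phi(2u)-\Phi(u))$ satisfies $|g(u)|\le u^2$. Its $k$-fold iterate is an irreducible layered network of size $2k$, with integer weights of absolute value at most $4$. On $[-\frac12,\frac12]$ it is within $2^{-2^k}$ of zero.

## 6 Semantic Closeness and $\delta$-Bisimulation

In this section we describe all accurate networks of the optimal size. We first show that every change in the parameters of an irreducible network affects its outputs to first order.

**Lemma 6.** *At an irreducible network, the derivative of the map from parameters to outputs on $X$ is injective.*

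*Proof.* A *path* is a sequence of hidden nodes joined by nonzero weights, and a *chain* is a subset of a path. For a chain $T$, put $Q_T=\sum_{s\in T}u_s^2$. By Lemma 2, we may treat this as a polynomial in the ordered variables $x_1,\dots,x_p,z_1,\dots,z_n$.

We claim that $Q_T-Q_{T'}$ is constant only if $T=T'$. Each $u_s$ has degree one in the last variable it involves, and these last variables strictly increase along a chain. Suppose $Q_T-Q_{T'}$ is constant and $T\cup T'$ is nonempty. Let $y$ be the last variable occurring in any $u_s$ with $s\in T\cup T'$. It must occur in both chains, and only in their last nodes $s$ and $s'$. Write $u_s=ay+r$ and $u_{s'}=a'y+r'$. Comparing the coefficients of $y^2$ and $y$ gives $a^2=a'^2$ and $ar=a'r'$. Hence $u_s=\pm u_{s'}$, so $s=s'$. Removing this node proves the claim by induction.

Apply Lemma 1 to the circuit of the network, with a maximal family $w_1,\dots,w_r$. By the claim, the functions $e^{-Q_T/2}$ are constant multiples of distinct monomials in the $e^{w_i}$, with rational exponents. They are therefore linearly independent over $\mathbb R[x,z]$.

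Now let $(\dot b,\dot W)$ be in the kernel of the derivative, and put $\lambda_t=\dot b(t)+\sum_s\dot W(s,t)v_s$. For each output $o$, the chain rule gives
$$0=\lambda_o+\sum_{\text{paths }s_1,\dots,s_l}\lambda_{s_1}\,W(s_1,s_2)\cdots W(s_l,o)\prod_{i=1}^l\sigma'(u_{s_i}).$$
Here $\sigma'(u_s)$ is $z_s+u_s\varphi(u_s)$ for GELU and $2\varphi(u_s)$ for Erf. Expanding gives $\sum_TR_Te^{-Q_T/2}=0$ with $R_T\in\mathbb R[x,z]$. Thus every $R_T$ vanishes.

Suppose $\lambda_s\ne0$ for some hidden node, and take the first such $s$. By irreducibility, some path from $s$ ends with a nonzero weight into an output $o$. Let $T$ be a longest such path. Any path contributing to $R_T$ for this output contains $T$ and cannot start before $s$, so it equals $T$. Thus $R_T$ is a single product of nonzero polynomials, a contradiction.

So $\lambda_s=0$ for all hidden $s$, and then $\lambda_o=0$ for all outputs. The linear independence in Lemma 2 gives $\dot b=0$ and $\dot W=0$. ∎

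Lemma 6 is local. The next theorem also excludes accurate networks whose weights are far away or diverge.

**Theorem 3.** *For every GELU or Erf network $\mathcal N$ there are $C,\epsilon_1>0$ with the following property. Let $|\mathcal N'|=|\mathrm{Red}(\mathcal N)|$ and $\epsilon=\mathrm{dev}(\mathcal N,\mathcal N')\le\epsilon_1$. Then, after flipping and renumbering hidden nodes of $\mathrm{Red}(\mathcal N)$, its weights and biases differ from those of $\mathcal N'$ by at most $C\epsilon$.*

*Proof.* Let $n=|\mathrm{Red}(\mathcal N)|$, and let $\Theta$ be the set of networks of size $n$ with deviation $0$. By Theorem 1, each member is irreducible. By Lemma 3, its hidden pre-activations are those of $\mathrm{Red}(\mathcal N)$ up to signs and order. After the corresponding flips and renumbering, the signatures agree by Lemma 2. Thus $\Theta$ is finite and consists of flipped and renumbered copies of $\mathrm{Red}(\mathcal N)$.

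Next we show that the parameter distance from $\mathcal N'$ to $\Theta$ tends to $0$ with $\epsilon$. Otherwise there are $\delta>0$ and a definable family $\mathcal N_h$ of size $n$, at distance at least $\delta$ from $\Theta$, with deviation at most $1/h$. Apply Lemma 5. By Lemma 3, all $n$ nodes correspond to $\Phi$-gates, whose arguments $c_1,\dots,c_n$ are the pre-activations of a flipped copy of $\mathrm{Red}(\mathcal N)$.

By Lemma 2, the functions $1,x_1,\dots,x_p,\sigma(c_1),\dots,\sigma(c_n)$ are linearly independent. They remain so on the non-null set $Y$. Choose $1+p+n$ points of $Y$ at which their matrix of values $M$ is invertible. Let $M_h$ be the corresponding matrix with the node values of $\mathcal N_h$, so that $M_h\to M$.

The signature of any hidden or output node of $\mathcal N_h$ is $M_h^{-1}$ times the vector of its pre-activations at these points. These vectors converge. Hence the parameters of $\mathcal N_h$ converge, and their limit lies in $\Theta$. This is a contradiction.

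Finally, fix a member of $\Theta$. By Lemma 6, the map from parameters to the outputs at a suitable finite set of inputs has an injective derivative there. In a neighborhood, the parameter distance is therefore at most a constant times the deviation. Since $\Theta$ is finite, the theorem follows. ∎

*Remark 2.* Place the two networks of Theorem 3 side by side on the same inputs, and pair each node with its counterpart. The biases of paired nodes differ by at most $C\epsilon$, and so do their pre-sums from any class. The pairing is thus a $C\epsilon$-bisimulation. The linear rate is optimal, as a shift of an output bias shows.

## 7 Other Activation Functions

We now show that the lower bound depends on the activation function. The ReLU example below is Telgarsky's sawtooth [18]. Nested SoftPlus identities are also noted in [19].

**Theorem 4.** *Let $\sigma$ be ReLU, Leaky ReLU, SoftPlus, Softsign or ArcTan. Let $X=[-1,1]$ and $n=2^k$ with $k\ge2$. There is a layered network with one hidden layer of $n$ nodes, nonzero weights, and no two proportional signatures, that is approximated to every positive deviation by networks of size $O(k)$. For the first three activation functions the deviation can be $0$.*

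*Proof.* In each example, the hidden nodes have a common nonzero input weight and distinct biases, so no two signatures are proportional. Let $\rho_1,\dots,\rho_n\in(-1,1)$ be the roots of the Chebyshev polynomial $T_n$. The identities $T_{2m}=2T_m^2-1$ and $T_{2m}'=4T_mT_m'$ compute $T_n$ and $T_n'$ with $O(k)$ products.

*ReLU and Leaky ReLU.* The $k$-fold iterate of $2|x|-1$ is computed by $O(k)$ nodes. On $X$ it equals a constant plus $\sum_{j=0}^{n-1}a_j\mathrm{ReLU}(x+1-2j/n)$, with all $a_j\ne0$. Leaky ReLU is a nonzero multiple of ReLU plus a linear function, so the same construction applies.

*SoftPlus.* For $\sigma(u)=\log(1+e^u)$,
$$\sum_j\sigma\big(x-\log(1-\rho_j)\big)=\log T_n(1+e^x).$$
Put $a_i=\log\big((T_{2^i}(1+e^x)-1)/2\big)$. Then $a_0=x-\log2$ and $a_{i+1}=a_i+\sigma(a_i)+\log4$. The sum equals $\sigma(a_k+\log2)$, so $k+1$ nodes suffice.

In the remaining cases, $\sigma$ is smooth near $1$ and $\sigma''(1)\ne0$. We use the standard approximation
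$$a^2=\lim_{h\to0}\frac{\sigma(1+ha)+\sigma(1-ha)-2\sigma(1)}{h^2\sigma''(1)} .$$
It is locally uniform, so four nodes approximate a product to any precision on a compact set.

*Softsign.* For $\sigma(u)=u/(1+|u|)$ and $x\in X$,
$$\sum_j\sigma(x+2-\rho_j)=n-\frac{T_n'(x+3)}{T_n(x+3)} .$$
The denominator exceeds $1$, and $1/a=1-\sigma(a-1)$ for $a\ge1$. So $O(k)$ nodes suffice.

*ArcTan.* The sum $\sum_j\arctan\big((x-\rho_j)/(2n)\big)$ lies in $(-1,1)$. It is the argument of $\prod_j\big(1+i(x-\rho_j)/(2n)\big)$, which is a positive multiple of $\zeta=T_n(x-2ni)$ because $4$ divides $n$. The sum therefore equals $\arctan(\operatorname{Im}\zeta/\operatorname{Re}\zeta)$, with $\operatorname{Re}\zeta>0$. Both parts of $\zeta$ take $O(k)$ real products. One more node gives the reciprocal, since
$$\frac1a=\lim_{h\downarrow0}\frac{\pi/2-\arctan(a/h)}h$$
locally uniformly for $a>0$. ∎

## 8 Conclusions

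For GELU and Erf networks, bisimulation with sign changes and the removal of constant and unused nodes reaches the smallest possible size at every sufficiently small deviation. All accurate networks of that size are approximately bisimilar to the reduced network, up to sign changes, at a linear rate. A semantic reduction can therefore gain only above a threshold that depends on the network. For five other common activation functions, it can gain exponentially at every precision.

We do not obtain an effective bound on the threshold, and finding one is a natural next step. Tanh and Sigmoid are not treated here, because their addition law makes the analogue of Lemma 1 false.
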